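# ASYNCHRONOUS ONLINE CONSENSUS WITH DELAY-FREE REGRET AND OPTIMAL VIOLATION UNDER UNKNOWN, HETEROGENEOUS IDLE TIMES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study online consensus between $N$ nodes and a master over $T$ slots, when the nodes reach the master at arbitrary, unannounced times. Asynchronous online ADMM has regret $O(N\tau^2\sqrt T)$ if all idle times are bounded by $\tau$, and the analysis of its consensus constraints was left open. We give an algorithm with regret $O(N\sqrt T)$ on every activation schedule. If node $i$ makes contact at least once every $\tau_i$ slots, the cumulative squared consensus violation is $O(\sum_i\min\{T,\tau_i\ln 2\tau_i\})$, although the algorithm does not know the $\tau_i$. A lower bound matches this for every vector $(\tau_1,\dots,\tau_N)$, up to a constant factor and an additive $O(N)$. Each node also receives a guarantee that is unaffected by the idle times of the others, even if they disconnect forever.

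***Index Terms*—** Asynchronous consensus, online learning, constraint violation, stragglers, lower bounds.

## 1. INTRODUCTION

Networks of sensors and mobile devices increasingly learn from data as it arrives. Each device must act at once on its own stream, while the network tries to maintain a common model. The links are rarely alike: some devices report in every slot, and others fall silent for long and unpredictable periods. This paper asks how much accuracy and agreement such silences must cost.

The alternating direction method of multipliers (ADMM) [1] is a standard tool for consensus, with asynchronous batch versions [2] and synchronous online versions [3, 4]. Wang and Banerjee [3] bound both the regret and the squared constraint violation by $O(\sqrt T)$, and the latter by a constant if the multipliers are assumed bounded. The work closest to ours is that of Matamoros [5], who combines online and asynchronous operation. He proves regret $O(N\tau^2\sqrt T)$, which becomes $O(N\tau\sqrt T)$ after retuning, and leaves the consensus constraints for future work.

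Two other lines of research bear on the problem. Methods for delayed feedback [6, 7, 8, 9] pay for delay in the regret, the classical price being a factor $\sqrt\tau$. Local methods avoid this price. Without a regularizer, gradient descent with no communication already has minimax regret $O(N\sqrt T)$ [10], but it provides no agreement. Model averaging restores some agreement [11]. With a common period $\tau$ and step size of order $T^{-1/2}$, the usual drift estimate bounds the violation by $O(N\tau^2)$ (see, e.g., [12]).

The question is therefore how much agreement is compatible with optimal regret. We answer it for every vector of idle bounds: the cost is additive over the nodes, and node $i$ contributes $\min\{T,\tau_i\ln 2\tau_i\}$. Compared with [5], we remove $\tau$ from the regret, dispense with bounded idle times, and control the consensus constraints at the optimal order. One algorithm does this without advance information about the schedule, and it allows a regularizer with arbitrarily large subgradients.

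## 2. SYSTEM MODEL

We use the model of [5]. Nodes $i\in\mathcal N=\{1,\dots,N\}$ and a master operate in slots $t=0,\dots,T-1$. Node $i$ has convex costs $f_{i,t}$, the master has a convex regularizer $h$, and actions lie in $\mathcal X\subset\mathbb R^m$. The batch problem is

$$\min_{\{x_i\in\mathcal X\},\,z}\ \sum_{t=0}^{T-1}\Big(\sum_{i}f_{i,t}(x_i)+h(z)\Big)\quad\text{s.t.}\quad x_i=z\ \ \forall i.\tag{1}$$

Let $z^\star$ be a solution, and let $\mathcal A_t\subseteq\mathcal N$ be the set of nodes active in slot $t$. All norms are Euclidean.

### 2.1. Asynchronous online ADMM: Review

In [5], an idle node holds its action. An active node takes a proximal step on the costs gathered since its last contact. The remaining updates are

$$z_{t+1}=\arg\min_z\ h(z)+\sum_{i\in\mathcal A_t}\Big(\frac\rho2\|x_{i,t+1}-z\|^2-\langle\lambda_{i,t},z\rangle\Big)$$

and $\lambda_{i,t+1}=\lambda_{i,t}+\rho(x_{i,t+1}-z_{t+1})$ for $i\in\mathcal A_t$.

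These updates need not produce consensus. If $h=0$ and one node is active per slot, the multipliers stay at zero and each node receives its own iterate back. Two nodes with opposite linear costs then drift to opposite ends of $\mathcal X$. A different algorithm is needed.

### 2.2. Online operation

In slot $t$, node $i$ plays $x_{i,t}$ and the master plays $z_t$. Node $i$ then observes $f_{i,t}$.

**Definition 1.** *The regret, the violation at node $i$, and the total violation are*

$$R=\sum_{t=0}^{T-1}\Big(\sum_i\big(f_{i,t}(x_{i,t})-f_{i,t}(z^\star)\big)+h(z_t)-h(z^\star)\Big),$$

$$V_i=\sum_{t=0}^{T-1}\|x_{i,t}-z_t\|^2,\qquad V=\sum_iV_i.$$

Here $R$ is the regret of [5]. The violation is measured by squared residuals, as in [3], and includes the slots in which a node is idle.

### 2.3. Asynchronous operation

At the end of slot $t$, the nodes in $\mathcal A_t$ exchange messages with the master. Idle nodes neither send nor receive, but they may update their own actions. Section 4 treats nodes that cannot do so.

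Cutting the time axis after each active slot of node $i$ divides it into intervals, which we call the *cycles* of node $i$. A schedule has *idle bounds* $(\tau_1,\dots,\tau_N)$ if every cycle of node $i$ has at most $\tau_i$ slots. The assumption in [5] gives the common bound $\tau_i=\tau$.

## 3. ASYNCHRONOUS ONLINE CONSENSUS ALGORITHM

The analysis rests on the following conditions.

**Assumption 1.**

*(a) Each $f_{i,t}$ is convex, with subgradients of norm at most $L$ on $\mathcal X$.*

*(b) The function $h:\mathbb R^m\to\mathbb R$ is convex, and $h\ge h(0)=0$.*

*(c) The set $\mathcal X$ is closed and convex, contains $0$, and satisfies $\|x\|^2\le D$ for all $x\in\mathcal X$.*

If only $\|z^\star\|^2\le D$ is known, as in [5], one can intersect $\mathcal X$ with the ball of radius $\sqrt D$. Nothing is assumed about the schedule.

Fix a trade-off parameter $\beta\ge1$, and put $\Delta=2\sqrt D$ and $\eta=\beta L\sqrt T/\Delta$. Each link has a weight $w_{i,t}$, known at both ends, and a buffer $q_{i,t}$, kept by the master. The master also keeps a vector $\theta_t$. Initially $w_{i,0}=\eta$ and $x_{i,0}=z_0=q_{i,0}=\theta_0=0$. Define

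$$W_t=\sum_iw_{i,t},\qquad v_t=\frac L\eta\sqrt{\frac{N\eta}{W_t}}.\tag{2}$$

Let $a_{i,t}$ and $b_{i,t}$ be the averages of $x_{i,r}$ and $z_r$, respectively, over the slots $r\le t$ of the current cycle of node $i$. Write $\dot a_{i,t}=a_{i,t}-a_{i,t-1}$ and $\dot b_{i,t}=b_{i,t}-b_{i,t-1}$, except that both are zero in the first slot of a cycle. Slot $t$ consists of the following steps.

- Every node takes $g_{i,t}\in\partial f_{i,t}(x_{i,t})$ and computes the projection
$$\tilde x_{i,t+1}=\Pi_{\mathcal X}\big(x_{i,t}-\dot a_{i,t}-g_{i,t}/w_{i,t}\big).\tag{3}$$

- The master releases part of each buffer. Let $d_{i,t}$ be the projection of $q_{i,t}$ onto the ball of radius $6(L+w_{i,t}v_t)$ about $0$, and let $\tilde q_{i,t}=q_{i,t}-d_{i,t}$. With $F_t=\sum_i(d_{i,t}-w_{i,t}\dot b_{i,t})$, it computes
$$z_{t+1}=\arg\min_{z\in\mathcal X}\ (t+1)h(z)+\tfrac{29}{2}W_t\|z\|^2-\langle\theta_t+F_t,z\rangle.\tag{4}$$

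- For an idle node, $x_{i,t+1}=\tilde x_{i,t+1}$, $q_{i,t+1}=\tilde q_{i,t}$ and $w_{i,t+1}=w_{i,t}$.

- An active node ends a cycle $C$. Let
$$e_C=\frac1{|C|^2}\sum_{r,r'\in C}\|x_{i,r}-z_{r'}\|^2=\|a_{i,t}-b_{i,t}\|^2+\operatorname{var}_C(x_i)+\operatorname{var}_C(z),\tag{5}$$
where $\operatorname{var}_C$ is the mean squared distance to the average over $C$. The updates are
$$\begin{aligned}x_{i,t+1}&=z_{t+1},\qquad w_{i,t+1}=w_{i,t}\Big(1+\frac{e_C}{64\Delta^2}\Big),\\ q_{i,t+1}&=\tilde q_{i,t}+w_{i,t}\big(\tilde x_{i,t+1}+a_{i,t}+b_{i,t}-3z_{t+1}\big).\end{aligned}\tag{6}$$

- The master sets $\theta_{t+1}=\theta_t+F_t+29(W_{t+1}-W_t)z_{t+1}$.

An active node sends $\tilde x_{i,t+1}$, $a_{i,t}$ and $\operatorname{var}_C(x_i)$, and receives $z_{t+1}$ and its new weight.

The pull toward the running averages turns disagreement within a cycle into a negative term in the regret, whatever the length of the cycle. That term pays for a larger weight, which slows later drift. The buffers prevent a returning straggler from moving the master abruptly.

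Several ingredients have precedents. Step (4) is regularized dual averaging [13], with new regularization centered at the current point as in [14]. Penalties that grow exponentially with past violation appear in [15]. The pulls resemble elastic averaging [16], and the buffers resemble error feedback [17].

### 3.1. Regret and Violation Analysis

To allow unbounded idle times, we measure the cycles of node $i$ longer than $\sigma$ by

$$U_i(\sigma)=\sum_{C\text{ of node }i:\ |C|>\sigma}|C|\min\Big\{1,\frac{|C|^2}{\beta^2T}\Big\}.$$

Note that $U_i(\sigma)\le T$, and that $U_i(\sigma)=0$ for $\sigma\ge\tau_i$.

**Theorem 1.** *Under Assumption 1, the following hold for every schedule and every sequence of costs.*

*(i) The regret satisfies $R\le16\beta NL\sqrt{DT}$.*

*(ii) If $t$ is the $k$-th slot of a cycle of node $i$, then $\|x_{i,t}-z_t\|\le 6(k-1)\beta^{-1}\sqrt{D/T}$.*

*(iii) For all $\sigma_1,\dots,\sigma_N\ge\beta^2$,*

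$$V_i\le520\,D\sigma_i\ln\frac{2N\sigma_i}{\beta^2}+36D\,U_i(\sigma_i)\qquad\text{for each }i,\tag{7}$$

$$V\le\sum_i\Big(1600\,D\sigma_i\ln\frac{2\sigma_i}{\beta^2}+36D\,U_i(\sigma_i)\Big).\tag{8}$$

*Proof.* See Appendix A. □

The thresholds $\sigma_i$ are not inputs to the algorithm, so they may be optimized in hindsight.

### 3.2. Optimality

In all lower bounds, $\mathcal X$ is the ball of radius $\sqrt D$ in any dimension, $h=0$, and the costs are linear and fixed in advance. Algorithms may be randomized, may know the whole schedule, and may send messages of any size at each contact.

**Theorem 2.** *Let $N\ge2$, $\beta\ge1$ and $T\ge2^{16}\beta^2$. For all positive integers $\tau_1,\dots,\tau_N$, there is a schedule with these idle bounds on which the following holds. Any algorithm with $\mathbb ER\le\beta NL\sqrt{DT}$ for all cost sequences has, for some cost sequence,*

$$\mathbb EV\ge10^{-5}D\sum_{i:\ \tau_i\ge2^{12}\beta^2}\min\Big\{T,\ \tau_i\ln\frac{2\tau_i}{\beta^2}\Big\}.\tag{9}$$

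*Proof.* See Appendix B. □

Consider all instances satisfying Assumption 1 with given idle bounds. Let $V^\star$ be the least worst-case expected violation among algorithms whose expected regret is at most $\beta NL\sqrt{DT}$ on these instances.

**Corollary 1.** *For $N\ge2$, $\beta\ge16$ and all $T,\tau_1,\dots,\tau_N$, with absolute implied constants,*

$$V^\star+ND\beta^2=\Theta\Big(ND\beta^2+D\sum_i\min\Big\{T,\ \tau_i\ln\Big(2+\frac{\tau_i}{\beta^2}\Big)\Big\}\Big).$$

*Proof.* Run the algorithm with $\beta'=\beta/16$. In (8), take for each node the better of $\sigma_i=\max\{\tau_i,\beta'^2\}$ and $\sigma_i=\beta'^2$. This gives the upper bound. For the lower bound, each node omitted from (9) contributes $O(\beta^2)$ to the sum, and so does every node if $T<2^{16}\beta^2$. □

## 4. RESULTS AND DISCUSSION

Take $\beta=1$, and suppose one node has idle bound $\tau$ while the others have constant idle bounds. The regret has the synchronous order, and $V=O(D(N+\tau\ln2\tau))$. By Corollary 1, a guarantee based only on the common bound $\tau$ must be of order $ND\min\{T,\tau\ln\tau\}$ for large $\tau$. Moreover, (7) gives each fast node violation $O(D\ln 2N)$ even if the straggler never returns.

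Next consider the two scenarios simulated in [5], energy harvesting and random scheduling. In both, node $i$ is active with some probability $p_i$, independently across slots. Take $\sigma_i=\lceil4p_i^{-1}\ln(2/p_i)\rceil$, and let $Y$ be geometric with mean $1/p_i$. A cycle starting in any given slot is stochastically no longer than $Y$, so

$$\mathbb EU_i(\sigma_i)\le\mathbb E\big[Y^3\mathbf 1_{Y>\sigma_i}\big]=(1-p_i)^{\sigma_i}\,\mathbb E(\sigma_i+Y)^3=O(1).$$

Hence $\mathbb EV=O\big(D\sum_ip_i^{-1}\ln^2(2/p_i)\big)$ uniformly in $T$, although the longest idle time grows with $T$.

The next result shows that the pointwise bound in Theorem 1 has the right order. It also covers *holding* algorithms, such as that of [5], in which a node's action is constant on each cycle.

**Proposition 1.** *(a) Let all nodes be active exactly every $\tau$-th slot, with $16\beta^2\le\tau\le T/2$. If an algorithm guarantees $\mathbb ER\le\beta NL\sqrt{DT}$ and $\|x_{i,t}-z_t\|\le\delta$ for all $i,t$, then $\delta\ge\frac{\sqrt D}{12}\min\{1,\tau/(\beta\sqrt T)\}$.*

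*(b) Under a common idle bound $\tau\le T$, every holding algorithm has worst-case expected regret at least $\frac12NL\sqrt{D\tau T}$. A holding version of our algorithm, with $\beta=\sqrt\tau$, has $R\le16NL\sqrt{D\tau T}$ and $V\le4ND\tau$.*

*Proof.* See Appendix C. □

The lower bound in (b) is the familiar block argument for delayed feedback (cf. [6]). It shows that local updates during idle slots are necessary for delay-free regret. For $\tau=1$ it applies to all algorithms, so Theorem 1(i) with $\beta=1$ has optimal order.

In summary, asynchrony need not increase the order of the regret, and its unavoidable cost in consensus is a sum of separate contributions from the nodes. The constants have not been optimized. Optimality is proved for each vector of idle bounds, and we do not claim it for each individual schedule. We also do not know whether the factor $N$ inside the logarithm in (7) is needed.

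## A. PROOF OF THEOREM 1

We may declare every node active in slot $T-1$, since this changes no action that is played. The weights are nondecreasing. By (2), $v_t$ is nonincreasing, $W_tv_t$ is nondecreasing, and

$$W_tv_t\ge NL,\qquad W_tv_t^2=NL^2/\eta.\tag{10}$$

**Lemma 1.** *For all $i$ and $t$,*

$$\|\tilde x_{i,t+1}-x_{i,t}\|\le2L/w_{i,t},\qquad\|F_t\|\le13W_tv_t,\qquad\|z_{t+1}-z_t\|\le v_t.$$

*Proof.* See Appendix A.1. □

Put $u=z^\star$ and define

$$E_{i,t}=\frac{3w_{i,t}}2\Big\|z_t+\frac{q_{i,t}}{3w_{i,t}}-u\Big\|^2.$$

**Lemma 2.** *For every cycle $C=\{s,\dots,t\}$ of node $i$,*

$$\begin{aligned}&\sum_{r\in C}\Big(\langle g_{i,r},x_{i,r}-u\rangle+\langle d_{i,r}-w_{i,r}\dot b_{i,r},z_r-u\rangle\Big)\\&\qquad\le E_{i,s}-E_{i,t+1}+\frac{|C|L^2}\eta-\frac{29}2\Delta^2(w_{i,t+1}-w_{i,s}).\end{aligned}$$

*Proof.* See Appendix A.2. □

**Part (i).** Let $M_t(z)=t\,h(z)+\frac{29}2W_t\|z\|^2-\langle\theta_t,z\rangle$. Up to an additive constant,

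$$M_{t+1}(z)=M_t(z)+h(z)-\langle F_t,z\rangle+\tfrac{29}2(W_{t+1}-W_t)\|z-z_{t+1}\|^2.\tag{11}$$

By (4) and (11), $z_t$ minimizes $M_t$ over $\mathcal X$ for every $t$. Thus $B_t=M_t(u)-M_t(z_t)$ is nonnegative, and $M_t(z_{t+1})\ge M_t(z_t)+\frac{29}2W_t\|z_{t+1}-z_t\|^2$. Evaluating (11) at $u$ and at $z_{t+1}$ gives

$$\begin{aligned}h(z_{t+1})-h(u)&\le B_t-B_{t+1}+\langle F_t,z_{t+1}-u\rangle-\tfrac{29}2W_t\|z_{t+1}-z_t\|^2+\tfrac{29}2\Delta^2(W_{t+1}-W_t)\\&\le B_t-B_{t+1}+\langle F_t,z_t-u\rangle+\frac{\|F_t\|^2}{58W_t}+\tfrac{29}2\Delta^2(W_{t+1}-W_t).\end{aligned}$$

Lemma 1 and (10) give $\|F_t\|^2/(58W_t)\le3NL^2/\eta$.

Sum over $t$ and add Lemma 2 for all cycles of all nodes. The terms $\langle F_t,z_t-u\rangle$ cancel, as do the weight increments. As in [5], Assumption 1(b) gives $\sum_th(z_t)\le\sum_th(z_{t+1})$. Since $B_0+\sum_iE_{i,0}=16N\eta\|u\|^2$, we obtain

$$\sum_{t=0}^{T-1}\Big(\sum_i\langle g_{i,t},x_{i,t}-u\rangle+h(z_t)-h(u)\Big)\le16N\eta D+\frac{4NTL^2}\eta.\tag{12}$$

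By convexity, $R\le8(\beta+\beta^{-1})NL\sqrt{DT}$, which proves (i).

**Part (ii).** Write $\omega_{i,t}=w_{i,t}/\eta$ and $\bar\omega_t=W_t/(N\eta)$. Both are nondecreasing and at least $1$. Let $t$ be the $k$-th slot of a cycle starting at $s$. Since $x_{i,s}=z_s$, Lemma 1 yields

$$\|x_{i,t}-z_t\|\le(k-1)\Big(\frac{2L}{w_{i,s}}+v_s\Big)\le\frac{3(k-1)\Delta}{\beta\sqrt{T\min\{\omega_{i,s},\bar\omega_s\}}}.\tag{13}$$

This proves (ii).

**Part (iii).** Put $\kappa_i=\sigma_i/\beta^2\ge1$. Call a cycle of node $i$ *short* if $|C|\le\sigma_i$, and *early* if $\min\{\omega_{i,s},\bar\omega_s\}\le\kappa_i$ at its first slot $s$. The early cycles form a nonempty initial segment. Let $s_i$ be the first slot of the last one, and put $\omega_i^*=\omega_{i,s_i}$. We split $V_i$ into three parts.

- By (13) and the diameter bound $\Delta$, the cycles that are not short contribute at most $36D\,U_i(\sigma_i)$.

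- By (13), a short cycle that is not early contributes at most $9\Delta^2|C|^3/(T\sigma_i)\le9\Delta^2\sigma_i|C|/T$. These cycles contribute at most $9\Delta^2\sigma_i$ in total.

- Centering $x_i$ and $z$ at their averages in (5) shows that $\sum_{r\in C}\|x_{i,r}-z_r\|^2\le2|C|e_C$. Since $e_C\le\Delta^2$ and $\ln(1+y)\ge y/(1+y)$, update (6) gives $e_C\le65\Delta^2\ln(w_{i,t+1}/w_{i,s})$ for $C=\{s,\dots,t\}$. Telescoping bounds the contribution of the short cycles before $s_i$ by $130\Delta^2\sigma_i\ln\omega_i^*$. The last early cycle, if short, adds at most $\Delta^2\sigma_i$.

Therefore

$$V_i\le4D\sigma_i(10+130\ln\omega_i^*)+36D\,U_i(\sigma_i).\tag{14}$$

Either $\omega_i^*\le\kappa_i$ or $\bar\omega_{s_i}\le\kappa_i$. In both cases $\omega_i^*\le N\kappa_i$, and (7) follows.

For (8), let $\mathcal G_j$, $j\ge0$, consist of the nodes with $\omega_i^*>\kappa_i$ and $2^j\le\kappa_i<2^{j+1}$. If $\mathcal G_j$ is nonempty, then $\bar\omega<2^{j+1}$ at the latest of the times $s_i$, $i\in\mathcal G_j$. Monotonicity of the weights gives $\sum_{i\in\mathcal G_j}\omega_i^*\le2^{j+1}N$.

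For these nodes, $\ln y\le y/2$ gives $\ln\omega_i^*\le3\ln\kappa_i+\omega_i^*/(2\kappa_i^3)$. For all other nodes, $\ln\omega_i^*\le\ln\kappa_i$. Hence

$$\sum_i\sigma_i\ln\omega_i^*\le3\sum_i\sigma_i\ln\kappa_i+\frac{\beta^2}2\sum_{j\ge0}\frac{2^{j+1}N}{4^j}\le\sum_i\sigma_i(3\ln\kappa_i+2).$$

Summing (14) and using $270+390\ln\kappa\le400\ln(2\kappa)$ proves (8). □

### A.1. Proof of Lemma 1

If a sequence has steps of norm at most $\gamma$, its $k$-th term is within $k\gamma/2$ of the average of the preceding terms. Its running average therefore has steps of norm at most $\gamma/2$. By (3), $\|\tilde x_{i,t+1}-x_{i,t}\|\le\|\dot a_{i,t}\|+L/w_{i,t}$, so the first claim follows by induction within a cycle.

We prove the other two claims by induction on $t$. Assume that they hold in all earlier slots.

*Bound on $F_t$.* Let $t_i$ be the first slot of the current cycle of node $i$, and number the nodes so that $t_1\le\dots\le t_N$. Then $\|\dot b_{i,t}\|\le v_{t_i}/2$. Weights are constant on cycles, so $W_{t_i}\ge\sum_{j\le i}w_{j,t}$. Consequently

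$$\sum_iw_{i,t}\|\dot b_{i,t}\|\le\frac{v_t\sqrt{W_t}}2\sum_i\frac{w_{i,t}}{\sqrt{\sum_{j\le i}w_{j,t}}}\le W_tv_t.$$

Also $\sum_i\|d_{i,t}\|\le6NL+6W_tv_t\le12W_tv_t$. Thus $\|F_t\|\le13W_tv_t$.

*Bound on $\theta_t$.* For a cycle $C$ with weight $w$, define

$$\delta_C=\sum_{r\in C}(2L/w+v_r).\tag{15}$$

The node and the master start $C$ at the same point. If $C$ ends before slot $t$, each distance in (5) is therefore at most $\min\{\Delta,\delta_C\}$, so $e_C\le\Delta\delta_C$. By (6) and (10),

$$W_t-W_0\le\frac1{64\Delta}\sum_{r<t}(2NL+W_rv_r)\le\frac{3tW_tv_t}{64\Delta}.$$

Since $\|z_r\|\le\Delta/2$, it follows that $\|\theta_t\|\le(13+\frac{87}{128})tW_tv_t\le14tW_tv_t$.

*Bound on the master's step.* Let $\bar h$ be $h$ plus the indicator function of $\mathcal X$. For $r\ge1$, optimality of $z_r$ for $M_r$ gives

$$y_r:=(\theta_r-29W_rz_r)/r\in\partial\bar h(z_r).$$

Set $y_0=0$, which belongs to $\partial\bar h(0)$ by Assumption 1(b). Monotonicity of $\partial\bar h$ gives $\langle y_t,z_t\rangle\ge0$. Hence $t\|y_t\|\le\|\theta_t\|$, and $\|y_t\|\le14W_tv_t$.

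The update of $\theta_t$ can be rewritten as

$$(t+1)(y_{t+1}-y_t)+29W_t(z_{t+1}-z_t)=F_t-y_t.$$

Take the inner product with $z_{t+1}-z_t$ and use monotonicity again. This gives $29W_t\|z_{t+1}-z_t\|\le\|F_t\|+\|y_t\|\le27W_tv_t$, which closes the induction. □

### A.2. Proof of Lemma 2

Drop the node index, and write $w=w_s$ and $w^+=w_{t+1}$. Within this proof, set $a_{s-1}=b_{s-1}=z_s=x_s$. For $r\in C$, let $k=r-s+1$.

*Running averages.* We have $x_r-a_{r-1}=k\dot a_r$, and hence

$$\|a_r-u\|^2-\|a_{r-1}-u\|^2=2\langle\dot a_r,x_r-u\rangle-(2k-1)\|\dot a_r\|^2.\tag{16}$$

Nonexpansiveness of the projection in (3), together with $\langle g_r,\dot a_r\rangle\le\frac{L^2}{2w}+\frac w2\|\dot a_r\|^2$, gives

$$\langle g_r,x_r-u\rangle\le\frac w2\Big(\|x_r-\dot a_r-u\|^2-\|\tilde x_{r+1}-u\|^2+\|\dot a_r\|^2\Big)+\frac{L^2}w.$$

Expand the first square and substitute (16). The coefficient of $\|\dot a_r\|^2$ inside the bracket becomes $-(2k-3)$. This is at most $-(k-1)$ for $k\ge2$, and $\dot a_r=0$ for $k=1$. Thus

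$$\langle g_r,x_r-u\rangle\le\frac w2\Big(\|x_r-u\|^2-\|\tilde x_{r+1}-u\|^2+\|a_{r-1}-u\|^2-\|a_r-u\|^2-(k-1)\|\dot a_r\|^2\Big)+\frac{L^2}w.$$

Identity (16) also holds with $(b,z)$ in place of $(a,x)$, so

$$-w\langle\dot b_r,z_r-u\rangle\le\frac w2\Big(\|b_{r-1}-u\|^2-\|b_r-u\|^2-(k-1)\|\dot b_r\|^2\Big).$$

We sum the last two inequalities over $C$ and use two facts. First, appending the $k$-th point to a sample increases its sum of squared deviations by $k(k-1)\|\dot a_r\|^2$, which is Welford's identity [18]. Since $k\le|C|$, this gives $\operatorname{var}_C(x)\le\sum_r(k-1)\|\dot a_r\|^2$, and likewise for $z$. Second, with $c=(\tilde x_{t+1}+a_t+b_t)/3$,

$$\|\tilde x_{t+1}-u\|^2+\|a_t-u\|^2+\|b_t-u\|^2\ge3\|c-u\|^2+\tfrac12\|a_t-b_t\|^2.$$

Using (5), we obtain

$$\sum_{r\in C}\Big(\langle g_r,x_r-u\rangle-w\langle\dot b_r,z_r-u\rangle\Big)\le\frac{3w}2\big(\|z_s-u\|^2-\|c-u\|^2\big)-\frac w4e_C+\frac{|C|L^2}w.\tag{17}$$

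*Buffer.* Let $Q(q,z)=\langle q,z-u\rangle+\|q\|^2/(6w)$. Either $\tilde q_r=0$ or $\|q_r\|=\|\tilde q_r\|+6(L+wv_r)$. In both cases, $\|q_r\|^2-\|\tilde q_r\|^2\ge12(L+wv_r)\|\tilde q_r\|$. Since $\|z_{r+1}-z_r\|\le v_r$,

$$Q(q_r,z_r)-Q(\tilde q_r,z_{r+1})\ge\langle d_r,z_r-u\rangle+(2L/w+v_r)\|\tilde q_r\|.$$

The norms $\|\tilde q_r\|$ are nonincreasing on $C$. By Lemma 1 and (15), each of $\tilde x_{t+1}$, $a_t$ and $b_t$ lies within $\delta_C$ of $z_{t+1}$, and so does $c$. Summing gives

$$\sum_{r\in C}\langle d_r,z_r-u\rangle\le Q(q_s,z_s)-Q(\tilde q_t,z_{t+1})-\delta_C\|\tilde q_t\|\le Q(q_s,z_s)-Q(\tilde q_t,c).\tag{18}$$

*Combination.* We have

$$\frac{3w}2\|z-u\|^2+Q(q,z)=\frac{3w}2\Big\|z+\frac q{3w}-u\Big\|^2,\tag{19}$$

and (6) says that $c+\tilde q_t/(3w)=z_{t+1}+q_{t+1}/(3w)$. The left side of (19) shows that replacing $w$ by $w^+$ at $(q_{t+1},z_{t+1})$ increases its value by at most $\frac32\Delta^2(w^+-w)$. The right sides of (17) and (18) therefore sum to at most

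$$E_s-E_{t+1}+\tfrac32\Delta^2(w^+-w)-\tfrac w4e_C+|C|L^2/w.$$

Finally, $\frac w4e_C=16\Delta^2(w^+-w)$ and $w\ge\eta$. □

## B. PROOF OF THEOREM 2

We use Khintchine's inequality with its sharp constant [19]: for independent uniform signs $\xi_r$ and real numbers $c_r$,

$$\mathbb E\Big|\sum_rc_r\xi_r\Big|\ge\Big(\frac12\sum_rc_r^2\Big)^{1/2}.\tag{20}$$

The faster half of the nodes will receive random pulses of cost, grouped into levels of geometrically increasing size. To keep the regret small they must react during the pulses, while the slower nodes are still uninformed.

**Levels.** Let $\psi(s)=s\ln(2s/\beta^2)$, and let $\Lambda$ be the sum in (9). We may assume $\Lambda>0$. Let $\mathcal H$ consist of $\lceil N/2\rceil$ nodes with the smallest $\tau_i$. Let $\mathcal O$ consist of those remaining nodes with $\tau_i\ge2^{12}\beta^2$. The nodes of $\mathcal O$ account for at least $\Lambda/3$.

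For $i\in\mathcal O$, let $\pi_i$ be the largest integer at most $\tau_i$ with $\psi(\pi_i)\le T$. Since $T\ge2^{16}\beta^2\ge\psi(\lceil2^{12}\beta^2\rceil)$, we have $\pi_i\ge2^{12}\beta^2$. In this range $\psi(\pi_i+1)\le2\psi(\pi_i)$, so $\psi(\pi_i)\ge\frac12\min\{T,\psi(\tau_i)\}$.

Put $\nu_i=\log_2(\pi_i/(2^{12}\beta^2))\ge0$. For integers $j\ge0$, define

$$\mathcal S_j=\{i\in\mathcal O:\ 4j\le\nu_i\le5j+4\},\qquad\Sigma_j=\sum_{i\in\mathcal S_j}\pi_i.$$

Node $i$ belongs to $\mathcal S_j$ for every integer $j\in[(\nu_i-4)/5,\ \nu_i/4]$. This interval contains $\lfloor\nu_i/4\rfloor$ and has length $(\nu_i+16)/20$. It therefore contains at least $(\nu_i+16)/40\ge\ln(2\pi_i/\beta^2)/40$ integers, all nonnegative. Thus $\sum_j\Sigma_j\ge\Lambda/240$.

Let $\mathcal J$ be the set of levels $l$ with $\Sigma_l>0$ and $2^{-l}\Sigma_l\ge2^{-j}\Sigma_j$ for all $j\ge l$. For any nonempty level $l$, a maximizer $j\ge l$ of $2^{-j}\Sigma_j$ lies in $\mathcal J$ and satisfies $\Sigma_l\le2^{l-j}\Sigma_j$. Hence

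$$\sum_{j\in\mathcal J}\Sigma_j\ge\frac12\sum_j\Sigma_j\ge\frac\Lambda{480}.\tag{21}$$

**Schedule.** For $j\in\mathcal J$, set

$$G_j=2^{j+3}\beta L\sqrt T,\quad\ell_j=2^{12+4j}\beta^2,\quad P_j=\max_{i\in\mathcal S_j}\pi_i,\quad K_j=\Big\lceil\frac{G_j^2}{L^2\ell_j^2}\Big\rceil.$$

Level $j$ consists of $K_j$ consecutive *pulses* of $P_j$ slots each. The levels of $\mathcal J$ are played in increasing order.

They fit in the horizon. Indeed, $P_j\le2^{16+5j}\beta^2$ gives $K_jP_j\le2^{-j-2}T+P_j$. With $\pi=\max_i\pi_i$, there are at most $\frac14\log_2(2\pi/\beta^2)$ nonempty levels, so $\sum_jP_j\le\psi(\pi)/(4\ln2)\le T/2$.

Node $i\in\mathcal S_j$ is idle in the first $\pi_i-1$ slots of each pulse of level $j$. In all other cases nodes are active. This schedule respects the idle bounds.

**Costs.** If $t$ is the $k$-th slot of a pulse of level $j$, let $n_t=|\{i\in\mathcal S_j:\pi_i\ge k\}|$. The $n_t$ sum to $\Sigma_j$ over a pulse. Give each pulse an independent uniform sign $\xi$, and set

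$$f_{i,t}(x)=\frac{G_j}{\Sigma_j\sqrt{K_j}}\,n_t\,\xi\,x[1]\qquad(i\in\mathcal H),$$

where $x[1]$ is the first coordinate. All other costs are zero. Since $\Sigma_j\ge|\mathcal S_j|\ell_j\ge n_t\ell_j$, the gradients have norm at most $L$.

**Reaction forces violation.** For a slot $t$ in a pulse with sign $\xi$, put

$$\mu_t=\frac1{|\mathcal H|}\sum_{i\in\mathcal H}\mathbb E\big[\xi\,x_{i,t}[1]\big],\qquad\zeta_t=\mathbb E\big[\xi\,z_t[1]\big].$$

The nodes counted by $n_t$ have zero costs and have received no message since the pulse began. Their actions are therefore independent of $\xi$. By Jensen's inequality and $n_t\le|\mathcal H|$,

$$\sum_i\mathbb E\|x_{i,t}-z_t\|^2\ge|\mathcal H|(\mu_t-\zeta_t)^2+n_t\zeta_t^2\ge\tfrac12n_t\mu_t^2.$$

Let $V^{(l)}$ be the expected violation during level $l$. By Cauchy–Schwarz, the expected cost incurred in that level is

$$\frac{|\mathcal H|G_l}{\Sigma_l\sqrt{K_l}}\sum_{t\text{ in level }l}n_t\mu_t\ge-|\mathcal H|G_l\sqrt{2V^{(l)}/\Sigma_l}.\tag{22}$$

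**Small regret forces reaction.** Fix $j\in\mathcal J$ and replace all costs after level $j$ by zero. This leaves the actions through level $j$ unchanged. By (20), the expected batch optimum is at most $-|\mathcal H|G_j\sqrt{D/2}$. The regret guarantee and (22) now give

$$\sqrt{D/2}-\sum_{l\in\mathcal J,\ l\le j}2^{l-j}\sqrt{2V^{(l)}/\Sigma_l}\le\frac{\beta NL\sqrt{DT}}{|\mathcal H|G_j}\le\frac{\sqrt D}4.$$

Multiply by $\sqrt{\Sigma_j}$ and use $\Sigma_j\le2^{j-l}\Sigma_l$, which holds because $l\in\mathcal J$. Then

$$0.45\sqrt{D\Sigma_j}\le\sum_{l\in\mathcal J,\ l\le j}2^{(l-j)/2}\sqrt{2V^{(l)}}.$$

Square and sum over $j\in\mathcal J$. Young's convolution inequality yields

$$0.2\,D\sum_{j\in\mathcal J}\Sigma_j\le\frac2{(1-2^{-1/2})^2}\sum_{l\in\mathcal J}V^{(l)}\le24\,\mathbb EV.$$

By (21), $\mathbb EV\ge D\Lambda/57600$. Some realization of the signs attains at least this average, which proves (9). □

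## C. PROOF OF PROPOSITION 1

Let all nodes be active exactly every $\tau$-th slot. In each of the first $K$ cycles, give every node the cost $L\xi\,x[1]$, with one independent sign $\xi$ per cycle. Later costs are zero. By (20), the expected batch optimum is at most $-NL\tau\sqrt{DK/2}$.

(a) The master's action is independent of the current sign, so $\mathbb ER\ge NL\tau(\sqrt{DK/2}-K\delta)$. Take $K=\lceil8\beta^2T/\tau^2\rceil$. The range of $\tau$ ensures $K\tau\le T$. Since $\beta\sqrt{DT}\le\frac12\tau\sqrt{DK/2}$, we get $\delta\ge\sqrt{D/(8K)}$. The claim follows from $K\le2\max\{1,8\beta^2T/\tau^2\}$.

(b) The actions of holding nodes are independent of the current sign, so their expected cost is zero. Taking $K=\lfloor T/\tau\rfloor\ge T/(2\tau)$ proves the lower bound.

For the upper bound, take any schedule with idle bound $\tau$. On a cycle starting at $s$, the node plays $z_s$ throughout and takes its subgradients at $z_s$. It runs (3) only internally, which it can do on waking. Lemma 1 and (12) use no property of $g_{i,t}$ other than $\|g_{i,t}\|\le L$, so they remain valid.

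In the $k$-th slot of a cycle, the internal iterate is within $2(k-1)L/\eta$ of $z_s$. Playing $z_s$ thus adds at most $NT(\tau-1)L^2/\eta$ to (12). With $\beta=\sqrt\tau$,

$$R\le16N\eta D+4\tau NTL^2/\eta=16NL\sqrt{D\tau T}.$$

Finally, $\|z_s-z_t\|\le\tau v_0$ within a cycle, so $V\le NT\tau^2v_0^2=4ND\tau$. □

## D. REFERENCES

[1] S. Boyd, N. Parikh, E. Chu, B. Peleato, and J. Eckstein, "Distributed optimization and statistical learning via the alternating direction method of multipliers," *Found. Trends Mach. Learn.*, vol. 3, no. 1, 2010.

[2] T.-H. Chang, M. Hong, W.-C. Liao, and X. Wang, "Asynchronous distributed ADMM for large-scale optimization, Part I," arXiv:1509.02597, 2015.

[3] H. Wang and A. Banerjee, "Online alternating direction method (longer version)," arXiv:1306.3721, 2013.

[4] S. Hosseini, A. Chapman, and M. Mesbahi, "Online distributed ADMM on networks," arXiv:1412.7116, 2014.

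[5] J. Matamoros, "Asynchronous online ADMM for consensus problems," in *Proc. IEEE ICASSP*, 2017.

[6] M. J. Weinberger and E. Ordentlich, "On delayed prediction of individual sequences," *IEEE Trans. Inf. Theory*, vol. 48, no. 7, 2002.

[7] Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, "Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism," *J. Mach. Learn. Res.*, vol. 23, 2022.

[8] J. Jiang, W. Zhang, J. Gu, and W. Zhu, "Asynchronous decentralized online learning," in *Proc. NeurIPS*, 2021.

[9] H. Qiu, M. Zhang, and J. Achddou, "Decentralized online convex optimization with unknown feedback delays," arXiv:2601.07901, 2026.

[10] K. K. Patel, L. Wang, A. Saha, and N. Srebro, "Federated online and bandit convex optimization," in *Proc. ICML*, 2023.

[11] M. Kamp, M. Boley, M. Mock, D. Keren, A. Schuster, and I. Sharfman, "Adaptive communication bounds for distributed online learning," arXiv:1911.12896, 2019.

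[12] H. Sahu, P. Jawanpuria, and P. Sharma, "FedSEA: Achieving benefit of parallelization in federated online learning," arXiv:2604.19336, 2026.

[13] L. Xiao, "Dual averaging methods for regularized stochastic learning and online optimization," *J. Mach. Learn. Res.*, vol. 11, 2010.

[14] H. B. McMahan, "Follow-the-regularized-leader and mirror descent: Equivalence theorems and L1 regularization," in *Proc. AISTATS*, 2011.

[15] A. Sinha and R. Vaze, "Optimal algorithms for online convex optimization with adversarial constraints," in *Proc. NeurIPS*, 2024.

[16] S. Zhang, A. Choromanska, and Y. LeCun, "Deep learning with elastic averaging SGD," in *Proc. NIPS*, 2015.

[17] S. U. Stich and S. P. Karimireddy, "The error-feedback framework: SGD with delayed gradients," *J. Mach. Learn. Res.*, vol. 21, 2020.

[18] B. P. Welford, "Note on a method for calculating corrected sums of squares and products," *Technometrics*, vol. 4, no. 3, 1962.

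[19] S. J. Szarek, "On the best constants in the Khinchin inequality," *Studia Math.*, vol. 58, 1976.
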